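# Gradient Variance Guarantees from Hessian Bounds in Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The known matrix bound on the variance of reparameterization gradients assumes "matrix smoothness". Models usually supply only a Hessian bound $0\preceq-\nabla^2\log p\preceq M$. This paper determines what that weaker condition guarantees for full-rank Gaussian families in $d$ dimensions. At arbitrary parameters the known bound can fail by an unbounded factor, even for logistic regression. At the optimum, the worst factor is of order $d/\log d$. For generalized linear models nothing is lost at the optimum, and for $d\ge15$ the bound improves to $(d+3)\operatorname{tr}M$, which linear regression attains.

## 1 Introduction

Let $p(z,x)$ be a model with latent variables $z\in\mathbb R^d$ and observed data $x$, and write $f(z)=\log p(z,x)$. Gaussian variational inference (VI) approximates the posterior by $q_w=\mathcal N(m,CC^\top)$, choosing $w=(m,C)$ to maximize
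$$\mathrm{ELBO}(w)=\underbrace{\mathbb E_{z\sim q_w}f(z)}_{l(w)}+\underbrace{\mathrm{Entropy}(q_w)}_{h(w)}.$$
Black-box VI does this by stochastic gradient ascent. Its accuracy after many steps is set by the gradient noise at the optimum.

Domke [1] bounded the noise of the reparameterization estimator $\mathsf g$ of $\nabla l$. He calls $f$ *$M$-matrix-smooth* if $\|\nabla f(y)-\nabla f(z)\|\le\|M(y-z)\|$ for all $y,z$. For such an $f$ with a stationary point $\bar z$, he proved
$$\mathbb E\|\mathsf g\|^2\le B(w):=(d+1)\|M(m-\bar z)\|^2+(d+3)\|MC\|_F^2.\tag{1}$$
In his experiments this is much tighter than the bound with a scalar smoothness constant.

Write $H=-\nabla^2f$. Matrix smoothness means $H^2\preceq M^2$. What one can read off from a model is usually $0\preceq H\preceq M$, which is weaker because squaring does not preserve the semidefinite order. The appendix of [1] claims the stronger condition for logistic regression, but that claim is incorrect (Section 3.2).

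This paper asks how much of (1) follows from a Hessian bound alone. Under the exact posterior, integration by parts gives $\operatorname{Cov}(\nabla f)=\mathbb EH\preceq M$. The central issue is whether the best Gaussian approximation inherits this inequality.

### 1.1 Contributions

**Failure away from the optimum.** For logistic regression with $d=2$, the two sides of (1) can have an arbitrarily large ratio (Proposition 4).

**Sums of low-rank terms.** If each likelihood term has a curvature bound of rank at most $r$, then $\mathbb E\|\mathsf g\|^2\le(d+6)r\operatorname{tr}M$ at the optimum (Theorem 5).

**Linear models.** For generalized linear models, (1) holds at the optimum with its original constant. For $d\ge15$, the exact worst case is $(d+3)\operatorname{tr}M$ (Theorem 6).

**General targets.** Over all targets with $0\preceq H\preceq M$, the largest factor by which (1) fails at the optimum is $\Theta(d/\log d)$ (Theorems 7 and 8).

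For linear models, these results improve the leading term of the best convergence guarantee we know for this estimator, by a factor of order at least $d\|M\|_2/\operatorname{tr}M$.

## 2 Setup

Throughout, $u\sim\mathcal N(0,I_d)$ and $z=Cu+m$, with $C$ invertible and $\Sigma=CC^\top$. The estimator is $\mathsf g=(\nabla f(z),\nabla f(z)u^\top)$, so
$$\|\mathsf g\|^2=\|\nabla f(z)\|^2(1+\|u\|^2).$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Definition.** A function $f$ has *curvature at most $M$* if $\nabla f$ is Lipschitz and $0\preceq-\nabla^2f\preceq M$ almost everywhere.

Write $H=-\nabla^2f(z)$ and $\bar H=\mathbb EH$. Gaussian integration by parts gives $\nabla_Cl=-\bar HC$, while $\nabla_ml=\mathbb E\nabla f(z)$. For concave $f$, the parameters $w$ are optimal exactly when
$$\mathbb E\nabla f(z)=0,\qquad\bar H=\Sigma^{-1}.\tag{2}$$
These are the usual stationarity conditions [9]. They suffice because the ELBO is concave in the mean and Cholesky factor [10].

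Our bounds at general $w$ involve
$$\lambda=\|C^\top\bar HC\|_2,$$
which equals one at the optimum.

At the optimum, expanding $M=\bar H+(M-\bar H)$ also gives
$$\|MC\|_F^2=\operatorname{tr}(M\bar H^{-1}M)\ge\operatorname{tr}\bar H+2\operatorname{tr}(M-\bar H)\ge\operatorname{tr}M.\tag{3}$$
So a bound in terms of $\operatorname{tr}M$ implies one in terms of $B(w)$.

## 3 Variance Bounds

### 3.1 Technical Lemmas

The upper bounds rest on three lemmas, proved in Section 6. The first handles the weight $1+\|u\|^2$. Put
$$c_d=\tfrac{d+9}{2}+\sqrt{2d+4}.$$

**Lemma 1.** Let $\varphi$ be a real Lipschitz function of $u$.

(a) $\mathbb E\,\varphi^2(1+\|u\|^2)\le(2d+1)\mathbb E\varphi^2+4\mathbb E\|\nabla\varphi\|^2$.

(b) Suppose $\mathbb E\varphi=0$. Let $v=\mathbb E\nabla\varphi$, $\alpha=\|v\|^2$ and $\beta=\mathbb E\|\nabla\varphi\|^2-\alpha$. Then
$$\mathbb E\,\varphi^2(1+\|u\|^2)\le(d+3)\alpha+2\,\mathbb E\big[(\|u\|^2-d)\,v^\top\nabla\varphi\big]+(c_d-2)\beta\le(d+6)\,\mathbb E\|\nabla\varphi\|^2.$$

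The second compares each term of a sum with its own average curvature. A superscript $+$ denotes the pseudoinverse.

**Lemma 2.** Let $f=\sum_nf_n$, where $f_n$ has curvature at most $M_n$. Define $H_n$ and $\bar H_n$ from $f_n$ as above. Then
$$\mathbb E[H\Sigma H]\preceq\lambda\sum_n\mathbb E[H_n\bar H_n^+H_n].$$
The $n$th summand is at most $\operatorname{rank}(M_n)M_n$. It equals $\bar H_n$ if $f_n$ is quadratic.

The third is the source of the logarithm.

**Lemma 3.** Let $V:\mathbb R^d\to\mathbb R$ be convex with Lipschitz gradient, and suppose $\mathbb E\nabla^2V(u)\preceq I$. If $\varphi$ is Lipschitz and $\nabla\varphi\nabla\varphi^\top\preceq\nabla^2V$ almost everywhere, then
$$\operatorname{Var}\varphi(u)\lesssim\frac d{\log(ed)}.$$

The Poincaré inequality alone gives $d$. To gain the logarithm, we show that little of $\nabla\varphi$ lies at Hermite degrees much below $\log d$. Convexity forces the suitably normalized gradients of $V$ to have a small net, and hypercontractivity controls low-degree polynomials on that net.

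### 3.2 Failure Away from the Optimum

Logistic regression with covariates $x_n$ and a standard Gaussian prior has curvature at most $M=I+\frac14\sum_nx_nx_n^\top$. This is the matrix used in [1].

**Proposition 4.** Over logistic regressions with $d=2$ and four observations, and over parameters $w$, the ratio $\mathbb E\|\mathsf g\|^2/B(w)$ is unbounded.

*Proof.* Observe $x_1=(R,2)$ and $x_2=(2R,-1)$ once with each label. Then
$$-\nabla f(z)=z+\sum_{i=1}^2x_i\tanh(x_i^\top z/2),\qquad\bar z=0,\qquad M=\operatorname{diag}\big(1+\tfrac52R^2,\tfrac72\big).$$
At $m=(0,2)$ we have $\partial_1f(m)=R(2\tanh1-\tanh2)>R/2$. As $C\to0$, the left side of (1) tends to $3\|\nabla f(m)\|^2>3R^2/4$, while $B(w)\to147$. Take $R$ large. ∎

In particular, these targets are not $M$-matrix-smooth. The argument in [1] treats a product of two positive semidefinite matrices as having a nonnegative quadratic form, which need not hold. The theorems there that *assume* matrix smoothness are unaffected.

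### 3.3 Sums of Low-Rank Terms

In many models, each observation depends on $z$ through only a few linear predictors.

**Theorem 5.** Let $f=\sum_{n=0}^Nf_n$, where $f_n$ has curvature at most $M_n$, and let $M=\sum_{n=0}^NM_n$. Suppose $f_0$ is quadratic and $M_1,\dots,M_N$ have rank at most $r$, where $r\ge1$. Then for every $w$,
$$\operatorname{Cov}(\nabla f(z))\preceq\mathbb E[H\Sigma H]\preceq r\lambda M\tag{4}$$
and
$$\sqrt{\mathbb E\|\mathsf g\|^2}\le\sqrt{d+1}\,\|\nabla_ml\|+\sqrt{(d+6)\,r\lambda\operatorname{tr}M}.$$
At the optimum, $\mathbb E\|\mathsf g\|^2\le(d+6)\,r\operatorname{tr}M$.

*Proof.* For any vector $v$, the gradient of $v^\top\nabla f(Cu+m)$ in $u$ is $-C^\top Hv$. So the first inequality in (4) is the Gaussian Poincaré inequality. The second is Lemma 2.

Now split $\nabla f(z)$ into its mean and a centered part, and use the triangle inequality in $L^2$ with weight $1+\|u\|^2$. The mean has squared norm $(d+1)\|\nabla_ml\|^2$. By Lemma 1(b), applied to each coordinate, the centered part has squared norm at most $(d+6)\mathbb E\operatorname{tr}(H\Sigma H)$. ∎

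### 3.4 Linear Models

By a *linear model* we mean
$$f(z)=f_0(z)+\sum_{n=1}^N\phi_n(x_n^\top z),$$
where $f_0$ is a Gaussian log-prior with precision $M_0$ and each $\phi_n$ has curvature at most $\theta$. Theorem 5 applies with $r=1$ and $M_n=\theta x_nx_n^\top$. Here we can also find the exact constant.

**Theorem 6.** For a linear model at the optimum,
$$\mathbb E\|\mathsf g\|^2\le(d+3)\operatorname{tr}\bar H+c_d\operatorname{tr}(M-\bar H).\tag{5}$$
Consequently (1) holds at the optimum for every $d$, and
$$\mathbb E\|\mathsf g\|^2\le(d+3)\operatorname{tr}M\qquad\text{for }d\ge15.$$
For any covariates and prior, linear regression with noise variance $1/\theta$ attains all three bounds.

*Proof.* Apply the first inequality of Lemma 1(b) to $\varphi_i(u)=\partial_if(Cu+m)$, which has mean zero by (2). Here $\nabla\varphi_i=-C^\top He_i$ and $v_i=-C^\top\bar He_i$. Using $\bar H\Sigma=I$ and (4),
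$$\sum_i\alpha_i=\operatorname{tr}\bar H,\qquad\sum_i\beta_i\le\operatorname{tr}(M-\bar H),\qquad\sum_iv_i^\top\nabla\varphi_i=\operatorname{tr}H.$$
For (5), it remains to show that $\mathbb E[(\|u\|^2-d)\operatorname{tr}H]\le\operatorname{tr}(M-\bar H)$.

The prior contributes zero. For $n\ge1$, the matrix $H_n$ depends only on the coordinate $t$ of $u$ along $C^\top x_n$. Therefore
$$\begin{aligned}\mathbb E[(\|u\|^2-d)\operatorname{tr}H_n]&=\mathbb E[(t^2-1)\operatorname{tr}H_n]&&\text{(independence)}\\&=\mathbb E[(1-t^2)\operatorname{tr}(M_n-H_n)]&&(\mathbb Et^2=1)\\&\le\operatorname{tr}(M_n-\bar H_n).&&(H_n\preceq M_n)\end{aligned}$$
Summing over $n$ proves (5).

Since $c_d\le2(d+3)$ for all $d$, inequalities (5) and (3) give (1). For $d\ge15$ we have $c_d\le d+3$, which gives the trace bound. In linear regression, $H=M=\Sigma^{-1}$ and $\nabla f(z)=-MCu$. Hence $\mathbb E\|\mathsf g\|^2=(d+3)\operatorname{tr}M=B(w)$. ∎

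### 3.5 General Targets

Without any structure, Theorem 5 applies only with $r=d$. The correct factor is smaller by a logarithm.

**Theorem 7.** If $f$ has curvature at most $M$, then for every $w$ and every vector $v$,
$$\operatorname{Var}\big(v^\top\nabla f(z)\big)\lesssim\frac{\lambda d}{\log(ed)}\,v^\top Mv,\qquad\mathbb E\|\mathsf g\|^2\lesssim d\,\|\nabla_ml\|^2+\frac{\lambda d^2}{\log(ed)}\operatorname{tr}M.$$

*Proof.* If $\lambda v^\top Mv=0$, then $v^\top\nabla f$ is constant. Otherwise set
$$V(u)=-\frac{f(Cu+m)}\lambda,\qquad\varphi(u)=\frac{v^\top\nabla f(Cu+m)}{\sqrt{\lambda v^\top Mv}}.$$
Then $\mathbb E\nabla^2V\preceq I$. By Cauchy–Schwarz,
$$Hvv^\top H\preceq(v^\top Hv)H\preceq(v^\top Mv)H,$$
so $\nabla\varphi\nabla\varphi^\top\preceq\nabla^2V$. Lemma 3 gives the first claim.

The same matrix inequality gives $\mathbb E\|C^\top He_i\|^2\le\lambda dM_{ii}$. Apply Lemma 1(a) to each $\partial_if(Cu+m)$ and sum to get the second claim. ∎

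The next result, proved in Section 6.4, shows that these losses occur.

**Theorem 8.** Let $1\le r\le d$ and $M\succ0$. There is a strongly concave $f$, satisfying the assumptions of Theorem 5 with this $r$ and $M$, such that at the optimum
$$\mathbb E\|\mathsf g\|^2\gtrsim\frac{dr}{\log(er)}\|M\|_2.$$
If $\operatorname{tr}M\le(1+1/d)\|M\|_2$, then also $B(w)\le4(d+3)\|M\|_2$.

Take $r=d$ and combine this with Theorem 7 and (3). Over all $M\succ0$ and all targets with curvature at most $M$, with $w$ optimal,
$$\sup\frac{\mathbb E\|\mathsf g\|^2}{B(w)}=\Theta\!\left(\frac d{\log(ed)}\right).$$
Theorem 8 also shows that the factor $r$ in Theorem 5 is necessary up to $\log(er)$.

## 4 Applications

### 4.1 Logistic Regression

The experiments in [1] leave a gap between the bound and the observed noise for logistic regression, and that paper asks what further structure could close it. The posterior variances of the linear predictors do so when they are small.

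**Corollary 9.** For logistic regression with a Gaussian prior, let $w$ be optimal and let $s^2=\max_nx_n^\top\Sigma x_n$. Then
$$(d+1)\operatorname{tr}\Sigma^{-1}\le\mathbb E\|\mathsf g\|^2\le(d+6)\min\big\{e^{s^2}\operatorname{tr}\Sigma^{-1},\ \operatorname{tr}M\big\}.$$

*Proof.* Here $H_n=\omega_nx_nx_n^\top$ with $\omega_n=\mathrm{Sigmoid}'(x_n^\top z)$. The $n$th summand in Lemma 2 is therefore $\bar H_n\,\mathbb E\omega_n^2/(\mathbb E\omega_n)^2$.

The function $\log\omega_n$ is $s$-Lipschitz in $u$. By the Gaussian log-Sobolev inequality, the derivative of $t^{-1}\log\mathbb E\omega_n^t$ in $t>0$ is at most $s^2/2$ (Herbst's argument). Integrating over $[1,2]$ gives $\mathbb E\omega_n^2\le e^{s^2}(\mathbb E\omega_n)^2$. Lemmas 1(b) and 2 now give the first upper bound, and Theorem 5 gives the second.

For the lower bound, let $G=\nabla_Cl$, so that $\|G\|_F^2=\mathbb E[\nabla f(z)^\top Gu]$. Cauchy–Schwarz, rotation invariance and Jensen's inequality give
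$$\|G\|_F^4\le\mathbb E\|\mathsf g\|^2\;\mathbb E\frac{\|Gu\|^2}{1+\|u\|^2}\le\mathbb E\|\mathsf g\|^2\,\frac{\|G\|_F^2}{d+1}.\tag{6}$$
By (2), $\|G\|_F^2=\operatorname{tr}\Sigma^{-1}$. ∎

### 4.2 Convergence

Set $-h=+\infty$ unless $C$ is lower triangular with positive diagonal. Consider the proximal method of [3, 4],
$$w_{t+1}=\operatorname{prox}_{-\gamma_th}\big(w_t+\gamma_t\,\mathsf g(w_t)\big),$$
with a fresh $u$ at each step. Let $w^*$ be the optimum and $L=\|M\|_2$.

**Corollary 10.** In the setting of Theorem 5, suppose $f$ is $\mu$-strongly concave. Take $t_0=4(d+3)L^2/\mu^2$ and $\gamma_t=2/(\mu(t+t_0))$. Then
$$\mathbb E\|w_T-w^*\|^2\le\frac{8(d+6)\,r\operatorname{tr}M}{\mu^2T}+\frac{t_0^2\|w_0-w^*\|^2}{T^2}.$$

*Proof.* The function $l$ is $\mu$-strongly concave [2, Theorem 9]. With the same $u$ in both estimators,
$$\mathbb E\|\mathsf g(w)-\mathsf g(w^*)\|^2\le L^2\,\mathbb E\|(C-C^*)u+m-m^*\|^2(1+\|u\|^2)\le(d+3)L^2\|w-w^*\|^2.$$
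Put $\Delta_t=\mathbb E\|w_t-w^*\|^2$ and $\sigma^2=(d+6)r\operatorname{tr}M$. The proximal map is nonexpansive and sends $w^*+\gamma_t\nabla l(w^*)$ to $w^*$. Hence, by Theorem 5,
$$\Delta_{t+1}\le\big(1-2\mu\gamma_t+2(d+3)L^2\gamma_t^2\big)\Delta_t+2\gamma_t^2\sigma^2\le(1-\mu\gamma_t)\Delta_t+2\gamma_t^2\sigma^2.$$
With $j=t+t_0$, this gives $j(j-1)\Delta_{t+1}\le(j-1)(j-2)\Delta_t+8\sigma^2/\mu^2$. Sum over $t<T$. ∎

## 5 Discussion

### 5.1 Related work

**Variational inference.** The variance bounds and convergence rates in [3, 4, 5] use the scalar constant $L$. Let $\kappa=L/\mu$. To reach $\mu\,\mathbb E\|w_T-w^*\|^2\le\epsilon$, the iteration count from [3, 4] has leading term $d\kappa^2\operatorname{tr}(\mu\Sigma)/\epsilon$, which is at least $d^2\kappa/\epsilon$. Kim et al. [6] obtain $d\kappa/\epsilon$ for the corresponding Wasserstein criterion by using Price's estimator $(\nabla f(z),-HC)$, which needs a Hessian at each step.

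For linear models, Corollary 10 has leading term $d\operatorname{tr}M/(\mu\epsilon)$. When $\operatorname{tr}M=O(L)$, this matches the Hessian-based count with one gradient per step. Our transient term is not an improvement.

Inequality (4) also bounds the expected squared norm of Price's estimator at the optimum by $2r\operatorname{tr}M$, where the scalar inequality $H^2\preceq LH$ gives $2dL$. Other recent bounds use a Lipschitz Hessian [7] or an affine-invariant condition number [8]. Theorems 5–7 need neither.

**Techniques.** The obstruction in Proposition 4 is known in frame theory, where partial sums of a frame expansion can be much longer than the vector expanded [12]. The first step of Lemma 2 is a standard operator Schwarz inequality [13]. Similar steps appear in information-theoretic proofs of Brascamp–Lieb inequalities [14].

Gaining a logarithm over the Poincaré inequality through hypercontractivity goes back to Kahn, Kalai and Linial [15] and Talagrand [16]. Tikhomirov [17] and Paouris and Valettas [18] applied this to norms, using a suitably chosen basis. Lemma 3 has no preferred basis, so we work with the Gaussian width of a set of gradients, a quantity introduced by Eldan [19] for a different purpose.

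Theorem 8 uses the maximum of independent Gaussians, the usual extremal example for such inequalities. Squared distances to convex sets also serve as hard targets in [7].

### 5.2 Variance and the Entropy Term

Inequality (6) holds for every target considered here. At the optimum it shows that the trace of the variance of $\mathsf g$ is at least $\frac d{d+1}\mathbb E\|\mathsf g\|^2$. So Theorem 8 is also a lower bound on the variance.

Estimating the entropy gradient by "sticking the landing" [11] does not remove this noise. In Section 6.4 it only replaces the linear term $\Lambda\zeta$ by $-A\zeta$, and the same proof applies.

### 5.3 Limitations

We treat only Gaussian families, concave $f$ and full-data gradients, whereas [1] allows other base distributions, nonconcave targets and subsampling. Three gaps remain at the optimum.

- For sums of rank-$r$ terms with $r$ much smaller than $d$, the worst loss is located only between orders $r/\log(er)$ and $r$.
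- For a prescribed $M$ and unstructured targets, the worst value of $\mathbb E\|\mathsf g\|^2$ lies between a constant times $d^2L/\log(ed)$ and $(d+6)dL$. Theorem 7 closes this gap only when $\operatorname{tr}M=O(L)$.
- For linear models with $d<15$, the best coefficient of $\operatorname{tr}M$ is located only between $d+3$ and $d+6$.

## 6 Proofs

We use the orthogonal Hermite decomposition $\varphi=\sum_j\varphi_j$. The degree $j-1$ component of $\nabla\varphi$ is $\nabla\varphi_j$, and $\mathbb E\|\nabla\varphi_j\|^2=j\,\mathbb E\varphi_j^2$.

### 6.1 Proof of Lemma 1

Let $X^2=\mathbb E\varphi^2\|u\|^2$ and $Y^2=\mathbb E\|\nabla\varphi\|^2$. Integration by parts gives
$$X^2=d\,\mathbb E\varphi^2+2\mathbb E[\varphi\,u^\top\nabla\varphi]\le d\,\mathbb E\varphi^2+2XY.$$
Therefore
$$X\le Y+\sqrt{Y^2+d\,\mathbb E\varphi^2}.\tag{7}$$
Squaring proves (a).

For (b), write $\varphi=v^\top u+\psi$. Then $\psi$ has only components of degree at least two, so $\mathbb E\|\nabla\psi\|^2=\beta$ and $\mathbb E\psi^2\le\beta/2$. A direct calculation, and (7) applied to $\psi$, give
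$$\mathbb E(v^\top u)^2(1+\|u\|^2)=(d+3)\alpha,$$
$$\mathbb E\psi^2(1+\|u\|^2)\le\tfrac\beta2+\beta\big(1+\sqrt{1+d/2}\big)^2=(c_d-2)\beta.$$
The polynomial $\chi=(v^\top u)(\|u\|^2-d-2)$ has pure Hermite degree three, and $\mathbb E\chi^2=2(d+2)\alpha$. By orthogonality and integration by parts,
$$\mathbb E[\psi\,(v^\top u)(1+\|u\|^2)]=\mathbb E[\varphi\chi]=\mathbb E[(\|u\|^2-d)\,v^\top\nabla\varphi].$$
This proves the first inequality.

Since $\mathbb E\varphi_3^2\le\beta/3$,
$$2\mathbb E[\varphi\chi]\le2\sqrt{2(d+2)\alpha\beta/3}\le3\alpha+\tfrac29(d+2)\beta.$$
Finally, $\sqrt{2d+4}\le\frac{d+2}4+2$ implies $c_d-2+\frac29(d+2)\le d+6$. ∎

### 6.2 Proof of Lemma 2

Since $H_n\succeq0$, it almost surely vanishes on the kernel of $\bar H_n$. Its range therefore lies in that of $\bar H_n$. For any vector $v$ and unit vector $y$,
$$y^\top C^\top Hv=\sum_n\big\langle\bar H_n^{1/2}Cy,\ (\bar H_n^+)^{1/2}H_nv\big\rangle\le\sqrt\lambda\,\Big(\sum_nv^\top H_n\bar H_n^+H_nv\Big)^{1/2}.$$
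Maximize over $y$, square and take expectations to get the first claim.

Next, $H_n^{1/2}\bar H_n^+H_n^{1/2}\preceq\operatorname{tr}(\bar H_n^+H_n)I$, so
$$H_n\bar H_n^+H_n\preceq\operatorname{tr}(\bar H_n^+H_n)\,M_n.$$
The trace has expectation $\operatorname{rank}\bar H_n\le\operatorname{rank}M_n$. If $f_n$ is quadratic, then $H_n=\bar H_n$ and the summand is $\bar H_n$. ∎

### 6.3 Proof of Lemma 3

We use two classical results.

- **Sudakov's inequality** [20, Theorem 3.18]. If $T\subset\mathbb R^d$ satisfies $\mathbb E\sup_{t\in T}t^\top u\le2$, then for each $\varepsilon>0$ it has an $\varepsilon$-net $T_\varepsilon\subset T$ with $\log|T_\varepsilon|\lesssim\varepsilon^{-2}$.
- **Hypercontractivity** [21, Theorem 5.10]. If $G$ is a polynomial in $u$ of degree at most $k$ and $s\ge2$, then $\|G\|_{L^s}\le s^{k/2}\|G\|_{L^2}$. The triangle inequality in $L^{s/2}$ extends this to vector-valued $G$.

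**Reduction to low degrees.** Divide $V$ by $d$ and $\varphi$ by $\sqrt d$, and put $U=\nabla\varphi$. Then
$$UU^\top\preceq\nabla^2V,\qquad\mathbb E\operatorname{tr}\nabla^2V\le1,\qquad\mathbb EUU^\top\preceq I/d.$$
We must show that $\operatorname{Var}\varphi\lesssim1/\log(ed)$.

Let $P_k$ be the coordinatewise $L^2$ projection of $U$ onto polynomials of degree less than $k$, and let $a_k^2=\mathbb E\|P_k\|^2\le1$. We will prove
$$a_k^2\lesssim d^{-1/(6k)}\qquad(k\ge1).\tag{8}$$
This suffices. Since $a_k^2=\sum_{j=1}^kj\,\mathbb E\varphi_j^2$,
$$\operatorname{Var}\varphi=\sum_{k\ge1}\frac{a_k^2}{k(k+1)}.$$
The sum is at most one. For $\ell=\log d>0$, the terms with $k>\ell$ total at most $1/\ell$. The terms with $k\le\ell$ total $O(1/\ell)$, by (8) and $e^{-\ell/(6k)}\le72k^2/\ell^2$.

Now fix $k$, assume $a=a_k>0$, and set $F=P_k/a$. Then $\mathbb E\|F\|^2=1$ and $\mathbb EU^\top F=a$.

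**Step 1: a net for the gradients of $V$.** Subtract an affine function so that $V(0)=0$ and $\nabla V(0)=0$. Then $V$ and its convex conjugate $V^*$ are nonnegative, and $V^*(0)=0$. Define the continuous function
$$\rho(u)=1+V^*(\nabla V(u))=1+u^\top\nabla V(u)-V(u)\ge1.$$
Integration by parts gives $\mathbb E\,u^\top\nabla V\le1$. Hence $\mathbb EV\le1$ and $\mathbb E\rho\le2$.

Let
$$T=\Big\{\frac y{1+V^*(y)}:V^*(y)<\infty\Big\}.$$
Fenchel's inequality gives $y^\top u\le V(u)+V^*(y)\le(1+V(u))(1+V^*(y))$. Thus $\mathbb E\sup_{t\in T}t^\top u\le2$, and Sudakov's inequality supplies nets $T_\varepsilon$. Since $0\in T$, each $t\in T$ satisfies $\|t\|/\sqrt{2\pi}=\mathbb E(t^\top u)_+\le2$, so $\|t\|\le6$.

**Step 2: truncation.** For $b\in\{2,4,8,\dots\}$, define
$$V_b(u)=\max\{y^\top u-V^*(y):1+V^*(y)\le b\}.$$
Because $\nabla V$ is Lipschitz, $V^*$ is strongly convex. So $V_b$ is convex with Lipschitz gradient, and $\nabla V_b(u)$ is the maximizer. On the open set $\{\rho<b\}$ we have $V_b=V$. It follows that, at every $u$,
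$$\nabla V_b(u)=\vartheta t\quad\text{for some }t\in T\text{ and }1\le\vartheta\le\min(\rho(u),b).\tag{9}$$

Each $u$ has a dyadic $b$ with $\rho(u)<b\le2\rho(u)$. Writing $\omega_b=\|F\|^2+b$, we get
$$a^2\le\mathbb E\big[\|F\|^2+2\rho\big]\;\mathbb E\frac{(U^\top F)^2}{\|F\|^2+2\rho}\le5\sum_b\mathbb E\frac{F^\top\nabla^2V_b\,F}{\omega_b}.\tag{10}$$
The first inequality is Cauchy–Schwarz. The second uses $UU^\top\preceq\nabla^2V_b$ on $\{\rho<b\}$ and $\nabla^2V_b\succeq0$ elsewhere.

**Step 3: integration by parts.** Let $J$ be the Jacobian of $F$, and let $\delta=u^\top F-\operatorname{tr}J$. The matrix $FF^\top/\omega_b$ is smooth and bounded, with derivatives of polynomial growth. One integration by parts gives
$$\mathbb E\frac{F^\top\nabla^2V_b\,F}{\omega_b}=\mathbb E[\nabla V_b^\top Q_b],\qquad Q_b=\frac{\delta\,F-JF}{\omega_b}+\frac{2(F^\top JF)F}{\omega_b^2}.$$
Set
$$D=|\delta|+3\|J\|_F,\qquad Z_1=\max_{t\in T_\varepsilon}|t^\top F|,\qquad Z_2=\max_{t\in T_\varepsilon}\|J^\top t\|.$$
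Since $\|F\|/\omega_b\le b^{-1/2}$ and $\|F\|^2\le\omega_b$,
$$\|Q_b\|\le\frac D{\sqrt b},\qquad\max_{t\in T_\varepsilon}|t^\top Q_b|\le\frac{DZ_1}b+\frac{Z_2}{\sqrt b}.$$
Approximating the vector $t$ in (9) by a point of the net yields
$$|\nabla V_b^\top Q_b|\le\min(\rho,b)\Big(\frac{\varepsilon D+Z_2}{\sqrt b}+\frac{DZ_1}b\Big).$$
The dyadic sums satisfy
$$\sum_b\frac{\min(\rho,b)}{\sqrt b}\lesssim\rho^{1/2},\qquad\sum_b\frac{\min(\rho,b)}b\lesssim1+\log\rho\lesssim\rho^{1/4}.$$
Substitute into (10), and apply Hölder's inequality with $\mathbb E\rho\le2$:
$$a^2\lesssim\varepsilon\|D\|_{L^2}+\|Z_2\|_{L^2}+\|D\|_{L^2}\|Z_1\|_{L^4}.\tag{11}$$

**Step 4: moments.** As $F$ has degree less than $k$, we have $\mathbb E\|J\|_F^2\le k-1$. Integration by parts gives $\mathbb E\delta^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}(J^2)\le k$. Thus $\|D\|_{L^2}\le4\sqrt k$.

For $t\in T$, the function $a\,t^\top F$ is an orthogonal projection of $t^\top U$, and $J^\top t=\nabla(t^\top F)$. Therefore
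$$\|t^\top F\|_{L^2}\le\frac6{a\sqrt d},\qquad\|J^\top t\|_{L^2}\le\frac{6\sqrt k}{a\sqrt d}.$$
Let $s\ge4$. Bounding each maximum by a sum of $s$th powers and using hypercontractivity,
$$\|Z_1\|_{L^s}+\|Z_2\|_{L^s}\le|T_\varepsilon|^{1/s}s^{k/2}\,\frac{12\sqrt k}{a\sqrt d}.$$
Choose $\varepsilon=(ks)^{-1/2}$, so that $|T_\varepsilon|^{1/s}\le e^{O(k)}$. By (11), there is a universal $K\ge1$ such that
$$a^2\le\frac K{\sqrt s}+\frac{(Ks)^{k/2}}{a\sqrt d}\qquad\text{for all }s\ge4.$$

Take $s=d^{1/(2k)}/K$. If $s<4$, then $d^{-1/(6k)}\ge(4K)^{-1/3}$, and (8) follows from $a\le1$. Otherwise
$$a^2\le K^{3/2}d^{-1/(4k)}+d^{-1/4}/a.$$
So either $a^2\le2K^{3/2}d^{-1/(4k)}$ or $a^3\le2d^{-1/4}$. Both imply (8). ∎

### 6.4 Proof of Theorem 8

If $r$ is below a universal constant, take $f(z)=-\frac12z^\top Mz$. Then $\mathbb E\|\mathsf g\|^2=B(w)=(d+3)\operatorname{tr}M$, which suffices. So assume $k=r-1$ is large. By a rotation, assume also that $M$ is diagonal with $M_{11}=\|M\|_2$.

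**The target.** Let $S$ be diagonal, with $S_{ii}=k$ for $2\le i\le r$ and $S_{ii}=1$ otherwise. Put $\zeta=S^{1/2}u$. Choose $t$ with $\mathbb P(u_1>t)=1/k$, and let $s=t\sqrt r$. Define
$$\mathcal K=\{y\in\mathbb R^d:y_1+y_i\le s\text{ for }2\le i\le r\},\qquad\Psi(y)=\tfrac12\operatorname{dist}(y,\mathcal K)^2.$$
The function $\Psi$ is convex, has a 1-Lipschitz gradient, and depends only on the first $r$ coordinates. The optimality conditions for projection onto $\mathcal K$ give
$$\partial_1\Psi=\sum_{i=2}^r\partial_i\Psi,\qquad\partial_i\Psi=(y_1+y_i-s-\partial_1\Psi)_+\quad(2\le i\le r).$$
Consequently
$$\partial_1\Psi(y)\ge\tfrac12\max_{2\le i\le r}(y_1+y_i-s).\tag{12}$$

Also, $\partial_i\Psi$ vanishes on the open set $\{y_1+y_i<s\}$, and so do row and column $i$ of $\nabla^2\Psi$. Since $\nabla^2\Psi\preceq I$, almost everywhere
$$\nabla^2\Psi(y)\preceq e_1e_1^\top+\sum_{i=2}^r\mathbf 1\{y_1+y_i\ge s\}\,e_ie_i^\top.$$
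At $y=\zeta$, each indicator has mean $1/k$. Hence $\mathbb E\nabla^2\Psi(\zeta)\preceq S^{-1}$.

Now set
$$W(y)=\tfrac14\big(\Psi(y)+\Psi(-y)\big),\qquad A=\mathbb E\nabla^2W(\zeta),\qquad\Lambda=S^{-1}-A.$$
Then $\frac12S^{-1}\preceq\Lambda\preceq S^{-1}\preceq I$. The target is
$$f(z)=-\tfrac12y^\top\Lambda y-W(y),\qquad y=(M/2)^{1/2}z.$$
It is even and strongly concave. Let $\Pi$ project onto the first $r$ coordinates. The term $-W$ has curvature at most $M_1=M\Pi/2$, which has rank $r$. The quadratic term has curvature at most $M/2\preceq M_0:=M-M_1$. So the assumptions of Theorem 5 hold.

**The optimum.** Take $m=0$ and $C=(2M^{-1}S)^{1/2}$, so that $y=\zeta$. Evenness and $\Lambda+A=S^{-1}$ give (2), so $w$ is optimal. Here $\bar z=0$, and
$$B(w)=2(d+3)\operatorname{tr}(MS)\le2(d+3)\Big(M_{11}+d\sum_{i>1}M_{ii}\Big).$$
This proves the claim about $B(w)$.

**The noise.** Consider the event
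$$\mathcal E=\Big\{|u_1|\le1,\quad\max_{2\le i\le r}u_i\ge t+\tfrac2t,\quad\min_{2\le i\le r}u_i\ge-t+\tfrac1t\Big\}.$$
As $k\to\infty$, Gaussian tail asymptotics give $t^2\sim2\log k$ and $k\,\mathbb P(u_1>t+c/t)\to e^{-c}$ for each fixed $c$. By independence,
$$\mathbb P(\mathcal E)\to\mathbb P(|u_1|\le1)\,e^{-e}\big(1-e^{-e^{-2}}\big)>0.$$

On $\mathcal E$, for large $k$, we have $-(\zeta_1+\zeta_i)\le1+\sqrt k(t-1/t)\le s$ for all $2\le i\le r$. So $-\zeta\in\mathcal K$ and $\nabla\Psi(-\zeta)=0$. Moreover,
$$\max_{2\le i\le r}(\zeta_1+\zeta_i-s)\ge\frac{2\sqrt k}t-1-(\sqrt r-\sqrt k)\,t\ge\frac{\sqrt k}t.$$
By (12), $\partial_1W(\zeta)\ge\sqrt k/(8t)$ on $\mathcal E$.

The linear term $(\Lambda\zeta)_1$ has variance $(\Lambda S\Lambda)_{11}\le1$, because $0\preceq\Lambda\preceq S^{-1}$. By Chebyshev's inequality, the two conditions
$$|(\Lambda\zeta)_1|\le\frac{\sqrt k}{16t},\qquad\|u\|^2\ge\frac d2$$
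hold with probability tending to one as $k\to\infty$, uniformly in $d\ge r$. They therefore hold together with $\mathcal E$ with probability bounded below by a universal constant. When they do,
$$\|\mathsf g\|^2\ge\frac{M_{11}}2\big(\partial_1W(\zeta)+(\Lambda\zeta)_1\big)^2\|u\|^2\ge\frac{dk}{1024\,t^2}\|M\|_2.$$
Taking expectations and using $t^2\sim2\log k$ completes the proof. ∎
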